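# Minimax Regret Against the Offline Reference in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online bandit algorithms are judged partly by their regret against the mean reward of the offline data. With $m$ offline samples in dimension $d$, the known high-probability bound on this regret after $n$ rounds is of order $nd/\sqrt m$. We ask how small it can be made. For a balanced log, we bound it by $\tilde O(\sqrt{d/m})$ at all times simultaneously, so the total loss over any horizon is comparable to the estimation error of one action. Under Gaussian noise, we obtain the rate $\sqrt{d/m}\log(1/\delta)$ at each horizon and show that it is optimal up to constants. For arbitrary logs and $d,n\le m/2$, the minimax rate is $\min\{1,\sqrt{d/m}+d^{1/4}\sqrt{n/m}\}$ at the final round and $\min\{1,\sqrt{nd/m}\}$ for the running maximum, up to logarithmic factors. When the log covers an optimal action, the guarantee for all times is compatible with the regret rate of LinUCB.

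## 1 Introduction

We consider a stochastic linear bandit in which the learner starts with a log of $m$ past actions and rewards. A learner that replaces an existing system should not earn much less than that system did. Following Sentenac et al. (2025), Chandak et al. (2026a) measure this loss by $R_n^{\rm off}$, the pseudo-regret relative to the mean reward $\mu_{\rm off}$ of the logged actions.

Their benchmark for this metric is pessimism. They show that the action with the best lower confidence bound is within $\tilde O(d/\sqrt m)$ of $\mu_{\rm off}$. This gives $R_n^{\rm off}=\tilde O(nd/\sqrt m)$ with high probability, both for LinLCB and for their algorithm LinOtO. At the other extreme, sampling actions from the log gives zero regret in expectation, but fluctuations of order $\sqrt n$ that do not shrink with $m$. We ask: *what is the smallest bound on $R_n^{\rm off}$ that can hold with high probability?*

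We answer this question using vector balancing. The offline reference is an average of actions, and a well-chosen sequence can track that average so that estimation errors cancel across rounds. The remaining tracking error is costly only when the logged actions differ substantially in reward. In that case the offline data reveal enough to pay for it.

The resulting minimax rates are below. A log is *balanced* if every logged action has standard error $O(\sqrt{d/m})$. Theorem 4 gives the parameter ranges of the lower bounds.

| Log | Quantity | Minimax rate |
|---|---|---|
| Balanced, Gaussian noise | $R_n^{\rm off}$ | $\Theta(\sqrt{d/m}\,\log(1/\delta))$ |
| Balanced | $\sup_{t\ge1}R_t^{\rm off}$ | $\tilde\Theta(\sqrt{d/m})$ |
| Arbitrary | $R_n^{\rm off}$ | $\tilde\Theta(\min\{1,\sqrt{d/m}+d^{1/4}\sqrt{n/m}\})$ |
| Arbitrary | $\max_{t\le n}R_t^{\rm off}$ | $\tilde\Theta(\min\{1,\sqrt{nd/m}\})$ |

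For balanced logs, this improves the known bound by a factor of $n\sqrt d$, up to logarithms. Theorem 5 shows that the learner can keep this guarantee while it learns.

## 2 Related Work

Three lines of work are closest to ours.

**Offline-to-online bandits.** For $d$-armed bandits, Sentenac et al. (2025) bound the regret of LCB and of their algorithm against the logging policy. For a uniform log, their bound is $\tilde O(n\sqrt{d/m})$. Chandak et al. (2026a) extend this approach to linear bandits, and we use their model and metrics. Our bound removes the factor $n$ even in the uniform multi-armed case. Vijayan et al. (2026) and Chandak et al. (2026b) sharpen the regret against the optimal action, but do not study the offline reference.

**Protecting a baseline.** Conservative bandit algorithms allow a loss proportional to the horizon (Wu et al., 2016; Kazerouni et al., 2017). Even-Dar et al. (2008) obtain constant regret to a fixed mixture under full information. Müller et al. (2025) and Hu et al. (2026) obtain constant and logarithmic regret to a covering baseline under bandit and semi-bandit feedback, respectively. These three results average over the learner's random actions. Our bounds concern the actions actually played, and they vanish as $m$ grows. Theorem 5 borrows from this literature the idea of accumulating a surplus before exploring. Our linear reweighting of the log resembles the learning rules studied by Börgers et al. (2004).

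**Vector balancing.** Carathéodory's theorem and the schedule of Tijdeman (1980) give $R_n^{\rm off}=O(d)$ without using any rewards. Harshaw et al. (2024) use balancing for experimental design. Our tool is the Gaussian triplet walk of Aden-Ali (2026), which builds on Liu et al. (2022). Repeated halving and the conversion of signs into orderings are standard (Harvey and Samadi, 2014; Dwivedi and Mackey, 2021). The additional step here is to let noisy reward estimates drive the walk. The change of measure in Proposition 1 is analogous to the identity of Jarzynski (1997). We also use outlier removal in the style of Dunagan and Vempala (2004), Gaussian data splitting as in Chandak et al. (2026b), and the chi-square method for mixtures (Ingster and Suslina, 2003).

## 3 Problem Setting

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $x_+=\max\{x,0\}$. A tilde on asymptotic notation hides logarithmic factors.

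### 3.1 Linear Bandits with Offline Data

The action set $\mathcal A\subset\mathbb R^d$ is finite. The log has $m$ *entries* $(a_i,Y_i)$, where the actions $a_i\in\mathcal A$ are fixed and may repeat. In round $t$, the learner chooses $A_t\in\mathcal A$ and observes a reward. To play entry $i$ means to choose $a_i$.

**Assumption 1 (Rewards).** Offline and online rewards of action $a$ are independent draws from a distribution with mean $\mu_a=\langle\theta_*,a\rangle\in[0,1]$ and $1$-subgaussian noise.

**Assumption 2 (Design).** The matrix $V_0=\sum_i a_ia_i^\top$ is invertible, and some $x_0$ satisfies $\langle x_0,a_i\rangle=1$ for all $i\in[m]$.

The second condition says that the model has an intercept. It holds for multi-armed bandits. If it fails, we append a constant feature, which raises $d$ by one, and compute everything below from the extended features.

The largest standard error of a logged action is
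$$\sigma=\max_{i\in[m]}\|a_i\|_{V_0^{-1}}.$$
Since $\sum_i\|a_i\|_{V_0^{-1}}^2=d$ and $a_ia_i^\top\preceq V_0$, we have $\sqrt{d/m}\le\sigma\le1$. Uniform logs on $d$ arms and exact G-optimal designs have $\sigma=\sqrt{d/m}$.

### 3.2 Performance Metrics

Let $a_*$ be an optimal action, $\mu_*=\mu_{a_*}$, $\bar a=\frac1m\sum_i a_i$, and $\mu_{\rm off}=\langle\theta_*,\bar a\rangle$. The two pseudo-regrets are the random variables
$$R_n=\sum_{t=1}^n(\mu_*-\mu_{A_t}),\qquad R_n^{\rm off}=\sum_{t=1}^n(\mu_{\rm off}-\mu_{A_t}).$$
For a confidence level $\delta\in(0,1)$, set
$$\ell=\log(9m/\delta),\qquad\beta=1+\sqrt{2\ell},\qquad\Lambda=175\beta\ell.$$
Note that $\ell\ge2$ and $\beta\ge3$.

### 3.3 Parameter Estimation

We need estimates built from subsets of the log. For nonempty $G\subseteq[m]$, let $\bar a_G$ be its mean action and $\mu_G=\langle\theta_*,\bar a_G\rangle$. Define
$$W_G=\frac{V_0}{m}+\sum_{i\in G}(a_i-\bar a_G)(a_i-\bar a_G)^\top,\qquad u_i=W_G^{-1/2}(a_i-\bar a_G),$$
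$$\tau_G=\max\Big\{|G|^{-1/2},\ \max_{i\in G}\|u_i\|\Big\}.$$
With $\vartheta=W_G^{1/2}\theta_*$, the advantage of entry $i\in G$ is $z_i=\mu_{a_i}-\mu_G=\langle\vartheta,u_i\rangle$. We estimate it by $\hat z_i=\langle y,u_i\rangle$, where $y=\sum_{i\in G}Y_iu_i$.

**Lemma 1.** *For every nonempty $G$:*

1. *$\sum_{i\in G}u_i=0$, $\sum_{i\in G}u_iu_i^\top\preceq I$, and $\tau_G\le1$. Moreover, $\tau_{[m]}\le\sigma$.*
2. *$\|\vartheta\|\le\|z\|+1$.*
3. *For fixed $x\in\mathbb R^d$, $|\langle y-\vartheta,x\rangle|\le\beta\|x\|$ with probability at least $1-2e^{-\ell}$.*

Proofs for this section and the next are in Appendix A.

## 4 Method

Both of our algorithms rely on the following result.

**Lemma 2** (Aden-Ali, 2026, Propositions 4–5, Lemma 6, Theorem 1 and Eq. (5)).

1. *Given $x_1,x_2,x_3\in\mathbb R^d$ and $\|v\|\le1$, one can sample $\xi\in\{-1,0,1\}^3$ such that $\xi_1+\xi_2+\xi_3\in\{\pm1\}$ and*
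$$\mathbb P(\xi_j=\pm1)=\tfrac13\min\{1,\exp(\mp\langle x_j,v\rangle-\|v\|^2/2)\}.$$
*Each move $x_j\mapsto x_j+\xi_jv$ preserves $\mathcal N(0,I)$.*
2. *For fixed vectors $v_1,\dots,v_T$ of norm at most one, one can sample signs $\varepsilon_t$ such that $\mathbb E\exp\langle x,\sum_t\varepsilon_tv_t\rangle\le\exp(9\|x\|^2/2)$ for all $x$.*

### 4.1 Algorithm

Applying Lemma 2(2) recursively orders the entries so that every prefix is nearly balanced.

**Lemma 3.** *For every nonempty $G$, one can sample an ordering $i_1,\dots,i_{|G|}$ of $G$, without using rewards, such that with probability at least $1-2|G|e^{-\ell}$,*
$$\sum_{s=1}^t z_{i_s}\ge-6\ell\tau_G(\|z\|+1)\qquad\text{for all }t\le|G|.$$

A full pass through $G$ has total advantage zero. Repeating the ordering therefore never loses more than this amount. The loss can still be large, since $\tau_G\|z\|$ can be of order $\sqrt d$ for a balanced log. However, a large $\|z\|$ means that the data distinguish good entries from bad ones. Algorithm 1 first uses the data to earn a surplus that covers the loss.

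> **Algorithm 1: LinReplay$(G)$**
>
> 1. Compute $(\hat z_i)_{i\in G}$. Set $b=\beta\tau_G$ and $n_0=\lceil144\,\ell\,|G|\,\tau_G^2\rceil$.
> 2. *Earning phase, for $n_0$ rounds.* If $\max_i\hat z_i>2b$, play a fixed maximizer. Otherwise, draw entries independently with probabilities proportional to $\phi_i=(1+\hat z_i/(4b))_+$.
> 3. *Cycling phase.* Draw one ordering from Lemma 3 and repeat it indefinitely.

### 4.2 A Sharper Algorithm for Gaussian Noise

Under Gaussian noise, one mechanism does both the balancing and the earning. A *walk started at $y$* has three states, initially $x_1=x_2=x_3=y$. On receiving a vector $v$, it makes the move of Lemma 2(1) and returns the sign $\varepsilon=-(\xi_1+\xi_2+\xi_3)$.

The key observation is that a walk started at a noisy estimate of a vector is unlikely to accumulate a loss in the direction of that vector.

**Proposition 1.** *Fix $\vartheta\in\mathbb R^d$ and vectors $v_1,\dots,v_T$ of norm at most one. The signs returned by a walk started at $y\sim\mathcal N(\vartheta,I)$ satisfy*
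$$\mathbb E\exp\Big(-\frac13\sum_{t=1}^T\varepsilon_t\langle\vartheta,v_t\rangle\Big)\le1.$$

The bound does not depend on $T$, $d$ or $\vartheta$. To turn signs into actions, we hold a knockout tournament in every round. Each stage of the tournament has its own walk and its own independent share of the data.

> **Algorithm 2: LinKnockout**
>
> 1. Set $H=\lceil\frac32\log_2m\rceil$. Split the least squares estimate into independent vectors $y_j\sim\mathcal N(2^{-j/2}V_0^{1/2}\theta_*,I)$ for $j\in[H]$, as in Appendix A.4. Start walk $j$ at $y_j$. The walks are never reset.
> 2. In each round, take the next $2^H$ actions from the cyclic list $a_1,\dots,a_m,a_1,\dots$.
> 3. For $j=H,\dots,1$, pair the $2^j$ remaining actions consecutively. For each pair $(a,a')$, give walk $j$ the vector
> $$v=\frac{3}{5\sigma}\,2^{-j/2}\,V_0^{-1/2}(a-a').$$
> Keep $a$ if the sign is $+1$, and keep $a'$ otherwise.
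> 4. Play the remaining action and return to step 2.

**Remark 1 (Computation and horizon).** After whitening the features, LinReplay builds its ordering in time $O(md\log m)$. LinKnockout takes time $O(m^{3/2}d)$ per round. Neither algorithm needs the horizon, and LinKnockout does not need $\delta$.

## 5 Regret Analysis

We give upper bounds on $R_n^{\rm off}$, then lower bounds, and finally a bound on $R_n$. The proofs are in Appendices B, C and D, respectively.

### 5.1 Regret relative to $\mu_{\rm off}$

**Theorem 1.** *With probability at least $1-\delta$, LinReplay$([m])$ satisfies*
$$\sup_{t\ge1}R_t^{\rm off}\le\Lambda\sigma=O\big(\sigma\log^{3/2}(9m/\delta)\big).$$

**Theorem 2.** *Suppose that the offline noise is standard Gaussian. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, LinKnockout satisfies*
$$R_n^{\rm off}\le\sigma\big(1+5\log(1/\delta)\big).$$

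A few poorly estimated entries can make $\sigma$ large. To handle them, we partition the log by standard error, select one part pessimistically, and run LinReplay on that part. Define
$$S_{\rm end}=\min\Big\{1,\ \sqrt{\frac dm}+d^{1/4}\sqrt{\frac nm}\Big\},\qquad S_{\max}=\min\Big\{1,\ \sqrt{\frac{nd}{m}}\Big\}.$$

**Theorem 3.** *For every log, $n$ and $\delta$, there is an algorithm with $R_n^{\rm off}=O(\ell^2S_{\rm end})$, and there is an algorithm with $\max_{t\le n}R_t^{\rm off}=O(\ell^2S_{\max})$. Each bound holds with probability at least $1-\delta$.*

### 5.2 Lower Bounds

The lower bounds apply to all algorithms, including those that know the horizon and use online rewards.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $2\le d\le m/2$ and $1\le n\le m/2$. For each statement below, there is an offline design on $\mathcal A=\{e_1,\dots,e_d\}$ such that, for every algorithm, the statement holds on some instance with standard Gaussian noise.*

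1. *$\mathbb P\big(R_n^{\rm off}\ge cS_{\rm end}/\sqrt{\log d}\big)\ge c$.*
2. *$\mathbb P\big(\max_{t\le n}R_t^{\rm off}\ge cS_{\max}/\sqrt{\log d}\big)\ge c$.*
3. *If $n\ge4d$ and $\delta\in[e^{-9(d-1)},e^{-9}]$ is given, then $\mathbb P\big(R_n^{\rm off}\ge c\sqrt{d/m}\log(1/\delta)\big)>\delta$. This design has $\sigma\le\sqrt{2d/m}$.*

Parts 1 and 2 match Theorem 3 up to logarithmic factors. Part 3 matches Theorem 2 up to a constant. Some restriction on $n$ is necessary in parts 1 and 3, because replaying the whole log gives $R_m^{\rm off}=0$.

**Remark 2 (The exponent $1/4$).** Suppose that $d-1$ rare arms together make up a fraction $p$ of the log. Ignoring them risks a loss of about $n\sqrt{p/m}$, since their average is known only to within $1/\sqrt{pm}$. Playing them risks about one standard error, $\sqrt{d/(pm)}$. The two risks are equal at $p=\sqrt d/n$.

**Remark 3 (Baselines with several actions).** Chandak et al. (2026a, Proposition 2) use one action as their safe baseline. Theorem 4 with $n=1$ shows that any such baseline can fall short by $\tilde\Omega(\sqrt{d/m})$ per round. By Theorem 2, the uniform mixture of the first $k$ actions of LinKnockout falls short by at most $\sigma(1+5\log(1/\delta))/k$.

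### 5.3 Regret relative to $\mu_*$

Every cycle of LinReplay$([m])$ produces a fresh copy of the offline dataset. The learner can therefore cycle until some action is certified to beat $\mu_{\rm off}$ by a sufficient margin. It then plays that action to finance an online algorithm.

**Theorem 5.** *Let $K\ge1$. Suppose that a base algorithm satisfies $R_t\le\sqrt{Kt}$ for all $t\le n$ with probability at least $1-\delta$. Then there is an algorithm that, with probability at least $1-3\delta$, satisfies both*
$$\max_{t\le n}R_t^{\rm off}\le\Lambda\sigma\qquad\text{and}\qquad R_n=\tilde O\Big(\sqrt{Kn}+n\,\|a_*\|_{V_0^{-1}}\sqrt{\frac m{m+n}}\Big).$$
*Here $\tilde O$ hides logarithms of $m$, $n$, $|\mathcal A|$ and $1/\delta$.*

**Remark 4 (Comparison with LinOtO).** Under the usual norm bounds, LinUCB has $K=\tilde O(d^2)$ (Abbasi-Yadkori et al., 2011). If the log is balanced and $m\|a_*\|_{V_0^{-1}}^2=O(d^2)$, then Theorem 5 gives $R_n=\tilde O(d\sqrt n)$ together with $\max_{t\le n}R_t^{\rm off}=\tilde O(\sqrt{d/m})$. If $a_*$ is poorly covered, LinOtO can have the smaller bound on $R_n$, because its larger budget allows more exploration.

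## 6 Conclusion

We determined the minimax high-probability regret against the offline reference, up to logarithmic factors, in the ranges of Theorem 4. For balanced logs it does not grow with the horizon, and under Gaussian noise our rate is sharp up to constants. For unbalanced logs, protecting every round can cost a factor $d^{1/4}$ more than protecting the last one.

Several limitations remain. We have not closed the logarithmic gaps or optimized the constants, and we report no experiments. The lower bounds are worst case over designs. Our online guarantee also depends on how well the log covers an optimal action.

## A Estimation and Balancing

### A.1 Proof of Lemma 1

Centering gives $\sum_i u_i=0$. Let $\Xi=W_G^{-1/2}V_0W_G^{-1/2}/m$. Then $\sum_i u_iu_i^\top=I-\Xi$, so $0\preceq\Xi\preceq I$ and $\tau_G\le1$.

Take $G=[m]$ and any $x$. Put $x'=x-\langle x,\bar a\rangle x_0$, so that $\langle x',a_i\rangle=\langle x,a_i-\bar a\rangle$ for all $i$. Then
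$$|\langle x,a_i-\bar a\rangle|\le\sigma\|x'\|_{V_0}\le\sigma\|x\|_{W_{[m]}}.$$
Hence $\|u_i\|\le\sigma$. Since also $m^{-1/2}\le\sigma$, part 1 follows.

For general $G$, we have $\vartheta^\top\Xi\vartheta=\frac1m\sum_{i\in[m]}\mu_{a_i}^2\le1$. Thus $\|\vartheta\|^2\le\|z\|^2+1$, which gives part 2.

Finally, $\mathbb Ey=\sum_i z_iu_i=\vartheta-\Xi\vartheta$, and $\|\Xi\vartheta\|^2\le\vartheta^\top\Xi\vartheta\le1$. The variable $\langle y-\mathbb Ey,x\rangle$ is $\|x\|$-subgaussian by part 1. This proves part 3. ∎

### A.2 Proof of Lemma 3

Pad $(u_i)_{i\in G}$ with zero vectors to length $2^h$, where $h=\lceil\log_2|G|\rceil\le2\ell$. Pair the vectors and apply Lemma 2(2) to the pair differences divided by $2\tau_G$. Each sign decides which member of its pair goes into the first half. Recurse on both halves with fresh randomness.

For a block $B$, let $T_B$ be its sum and $P_B(p)$ the sum of its first $p$ vectors. Let $D_B$ be the sum of its first half minus the sum of its second half. Given the coarser splits, $D_B$ is $6\tau_G$-subgaussian. If position $p$ lies in the half $B'$, at position $p'$ within it, then
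$$P_B(p)-\frac p{|B|}T_B=\min\Big\{\frac p{|B|},1-\frac p{|B|}\Big\}D_B+P_{B'}(p')-\frac{p'}{|B'|}T_{B'}.$$

The whole list sums to zero. Each prefix sum is therefore a combination of one $D_B$ per level, with deterministic coefficients in $[0,1/2]$. It follows that each prefix sum is $3\tau_G\sqrt h$-subgaussian. Its inner product with $\vartheta$ is below $-6\ell\tau_G\|\vartheta\|$ with probability at most $e^{-2\ell^2/h}\le e^{-\ell}$.

Take a union bound over the $2^h\le2|G|$ positions, delete the padding, and apply Lemma 1(2). ∎

### A.3 Proof of Proposition 1

Let $D=\sum_t\varepsilon_tv_t$. The final states satisfy $(x_1+x_2+x_3)/3=y-D/3$.

Write $\mathbb E_0$ for expectation when $y\sim\mathcal N(0,I)$. Under this law, each final state is standard Gaussian by Lemma 2(1). The walk does not use $\vartheta$, so a change of measure and Jensen's inequality give
$$\mathbb E e^{-\langle\vartheta,D\rangle/3}=e^{-\|\vartheta\|^2/2}\,\mathbb E_0e^{\langle\vartheta,\,y-D/3\rangle}\le e^{-\|\vartheta\|^2/2}\cdot\frac13\sum_{j=1}^3\mathbb E_0e^{\langle\vartheta,x_j\rangle}=1.\qquad∎$$

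### A.4 Splitting the Estimate

Under Gaussian noise, $\zeta_1=V_0^{-1/2}\sum_iY_ia_i$ has law $\mathcal N(V_0^{1/2}\theta_*,I)$. Draw independent standard Gaussian vectors $\zeta_2,\dots,\zeta_{H+1}$. Choose an orthogonal matrix $O$ whose first column is the unit vector
$$(2^{-1/2},2^{-2/2},\dots,2^{-H/2},2^{-H/2}).$$
Then $y_j=\sum_kO_{jk}\zeta_k$, for $j\in[H]$, are independent and have the laws required by Algorithm 2.

## B Offline-Reference Regret Analysis

### B.1 Proof of Theorem 1

The theorem follows from Lemma 1(1) and the case $G=[m]$ of the next proposition.

**Proposition 2.** *With probability at least $1-7|G|e^{-\ell}$, LinReplay$(G)$ satisfies $\sum_{s\le t}(\mu_G-\mu_{A_s})\le\Lambda\tau_G$ for all $t\ge1$.*

*Proof.* Write $g=|G|$, $\tau=\tau_G$ and $Z=\|z\|$. Define the deterministic quantities
$$I=\{i\in G:z_i\ge-2b\},\qquad Z_I^2=\sum_{i\in I}z_i^2.$$
Apply Lemma 1(3) to every $u_i$ and to $\sum_{i\in I}z_iu_i$, whose norm is at most $Z_I$. Except with probability $2(g+1)e^{-\ell}$,
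$$|\hat z_i-z_i|\le b\ \text{ for all }i,\qquad\sum_{i\in I}\hat z_iz_i\ge Z_I^2-\beta Z_I\ge\frac{Z_I^2-\beta^2}{2}.\tag{1}$$

Assume (1) and the event of Lemma 3. The cumulative loss within the cycling phase is then never more than
$$6\ell\tau(Z+1).\tag{2}$$
We will also use $|z_i|\le\tau(Z+1)$, which follows from Lemma 1(2).

*Case 1: $\max_i\hat z_i>2b$.* Let $z_{\max}=\max_i z_i$. The chosen entry has advantage greater than $b$ and at least $z_{\max}-2b$. Its advantage is therefore at least $z_{\max}/3$. The earning phase never loses, and it gains at least $48\ell g\tau^2z_{\max}$ in total.

Since $\sum_i z_i=0$, we have $\|z\|_1\le2gz_{\max}$. Hence
$$Z-1\le\frac{Z^2}{Z+1}\le\tau\|z\|_1\le2g\tau z_{\max}.$$
So (2) is at most $12\ell\tau+12\ell g\tau^2z_{\max}$, and the net loss never exceeds $12\ell\tau$.

*Case 2: $\max_i\hat z_i\le2b$.* Here $\phi_i\le3/2$. Since $\sum_i\hat z_i=0$, we get $g\le\sum_i\phi_i\le3g/2$. By (1), $\phi_i>0$ implies $|z_i|\le5b$. Define
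$$\Psi=\sum_{i\in G}\frac{z_i^2}{b+|z_i|},\qquad\text{so that}\qquad\Psi\ge\frac{Z^2}{\tau(Z+\beta+1)}\ge\frac{Z-\beta-1}{\tau}.\tag{3}$$

For $i\in I$ we have $\hat z_i\ge-3b$, so $\phi_i-1=\hat z_i/(4b)$. For $i\notin I$ we have $\hat z_i\le-b$, so $(\phi_i-1)z_i\ge|z_i|/4$. Using (1),
$$\sum_i\phi_iz_i=\sum_i(\phi_i-1)z_i\ge\frac\Psi8-\frac{\beta^2}{8b},\qquad\sum_i\phi_iz_i^2\le9b\Psi.$$

Let $\lambda=1/(144b)$, and let $J$ be an entry drawn in the earning phase. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, conditionally on the offline data,
$$\mathbb E e^{-\lambda z_J}\le1-\frac{\lambda}{\sum_i\phi_i}\Big(\frac\Psi{16}-\frac{\beta^2}{8b}\Big)\le e^{-\lambda\kappa},\qquad\kappa=\frac\Psi{24g}-\frac{\beta^2}{8bg}.$$

Thus $\exp(\lambda t\kappa-\lambda\sum_{s\le t}z_{J_s})$ is a nonnegative supermartingale. Also $n_0\le145\ell g\tau^2$, because $g\tau^2\ge1$. By Ville's inequality, except with probability $e^{-\ell}$,
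$$\sum_{s\le t}z_{J_s}\ge t\kappa-144b\ell\ge\frac{t\Psi}{24g}-163b\ell\qquad\text{for all }t\le n_0.$$

The loss during the earning phase is therefore at most $163b\ell$. By (3), the gain at its end is at least $6\ell\tau(Z-\beta-1)-163b\ell$. Combining this with (2), the net loss at any later time is at most
$$163b\ell+6\ell\tau(\beta+2)\le\Lambda\tau.$$
The total failure probability is at most $(4g+3)e^{-\ell}\le7ge^{-\ell}$. ∎

### B.2 Proof of Theorem 2

Every vector given to a walk has norm at most $6/(5\sqrt2)<1$. Let $\bar\mu_{t,j}$ be the average mean reward of the $2^j$ actions remaining in round $t$, so that $\bar\mu_{t,0}=\mu_{A_t}$. Then
$$\bar\mu_{t,j-1}-\bar\mu_{t,j}=2^{-j}\sum_{\text{pairs at stage }j}(\mu_{\rm kept}-\mu_{\rm discarded}).$$

Put $X_j=\sum_{t\le n}(\bar\mu_{t,j-1}-\bar\mu_{t,j})$ and $\vartheta_j=2^{-j/2}V_0^{1/2}\theta_*$. By the definition of $v$,
$$\frac{X_j}{5\sigma}=\frac13\sum\varepsilon\langle\vartheta_j,v\rangle,$$
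where the sum runs over all inputs to walk $j$ in the first $n$ rounds.

These inputs are determined by walks $j+1,\dots,H$, which are independent of $y_j$ and of the randomness of walk $j$. Conditionally on those walks, Proposition 1 gives $\mathbb E e^{-X_j/(5\sigma)}\le1$. Integrating out walks $1,2,\dots,H$ in this order yields
$$\mathbb E\exp\Big(\frac1{5\sigma}\sum_{t\le n}(\bar\mu_{t,H}-\mu_{A_t})\Big)\le1.$$

The first $n$ tournaments use some complete passes through the log and fewer than $m$ further entries. Hence
$$\Big|n\mu_{\rm off}-\sum_{t\le n}\bar\mu_{t,H}\Big|\le m2^{-H}\le m^{-1/2}\le\sigma.$$
Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3

Let $d'=d\log(m+2)$. We first show that removing a few entries makes the standard errors small.

**Lemma 4.** *For nonempty $F\subseteq[m]$ and real $0<r\le|F|/2$, there is $G\subseteq F$ with $|F\setminus G|<r$ and $\tau_G^2\le d'/r$. It does not depend on the rewards.*

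*Proof.* Start with $G=F$. While some entry has $\|u_i\|^2>d'/r$, delete it and recompute. A singleton has $u_i=0$, so $G$ stays nonempty.

A deletion subtracts $\frac{|G|}{|G|-1}(a_i-\bar a_G)(a_i-\bar a_G)^\top$ from $W_G$. It therefore lowers $\log\det W_G$ by more than $d'/r$. Since $V_0/m\preceq W_G\preceq(1+1/m)V_0$ throughout, the total decrease is at most $d'$. Fewer than $r$ deletions occur. Finally, $1/|G|\le1/r\le d'/r$. ∎

**The partition.** Fix $0<r\le m/2$, and apply Lemma 4 to $[m]$ to obtain $G_0$. Repeatedly apply it to the set $F$ of remaining entries, with parameter $|F|/2$, to obtain $G_1,G_2,\dots$. Write $g_j=|G_j|$ and $\tau_j=\tau_{G_j}$. Then $m-g_0<r$ and $\tau_0^2\le d'/r$. For $j\ge1$, we have $g_j<2^{1-j}r$ and $\tau_j^2\le2d'/g_j$.

Set $p_j=g_j/m$ and $\nu_j=(1/g_j-1/m)^{1/2}$. Since $p_0\nu_0\le\sqrt r/m$ and $\sum_{j\ge1}\sqrt{g_j}\le4\sqrt r$,
$$\sum_jp_j\nu_j\le\frac{5\sqrt r}{m},\qquad\sum_{j\ge1}p_j\tau_j\le\frac{6\sqrt{d'r}}{m}.\tag{4}$$

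**Selecting a part.** Let $\gamma_j=\mu_{G_j}-\mu_{\rm off}$, so that $\sum_jp_j\gamma_j=0$. Let $\hat\gamma_j$ be the corresponding difference of sample means. Its error is $\nu_j$-subgaussian.

LinReplay uses no online rewards, so its runs on all parts can be defined simultaneously. With probability at least $1-9me^{-\ell}=1-\delta$, every part satisfies both Proposition 2 and $|\hat\gamma_j-\gamma_j|\le\beta\nu_j$.

For a parameter $h\in\{1,n\}$, run LinReplay on a part $G_k$ maximizing
$$\hat\gamma_j-\beta\nu_j-\mathbf 1\{j\ge1\}\Lambda\tau_j/h.$$
The maximum is at least the $p$-weighted average. By (4),
$$\gamma_k-\mathbf 1\{k\ge1\}\frac{\Lambda\tau_k}{h}\ge-\frac{10\beta\sqrt r}{m}-\frac{6\Lambda\sqrt{d'r}}{mh}.$$
Since $R_t^{\rm off}\le-t\gamma_k+\Lambda\tau_k$, for all $h\le t\le n$ we obtain
$$R_t^{\rm off}\le\frac{10\beta n\sqrt r}{m}+\frac{6\Lambda n\sqrt{d'r}}{mh}+\Lambda\sqrt{\frac{d'}r}.$$

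Taking $h=n$ and $r=\frac m2\min\{1,\sqrt d/n\}$ gives $O(\ell^2(\sqrt{d/m}+d^{1/4}\sqrt{n/m}))$. Taking $h=1$ and $r=m/(2n)$ gives $O(\ell^2\sqrt{nd/m})$. When the relevant rate exceeds one, use Theorem 1 and $\sigma\le1$ instead. ∎

## C Proof of Theorem 4

In this appendix, $i$ indexes arms. Arm $i$ has $m_i\ge1$ offline samples, $N_i$ online plays, and mean $1/2+z_i$ with $|z_i|\le1/2$. Write $\mathbb P_z$ for the law of the run and $f_i=nm_i/m$. Then
$$R_n^{\rm off}=\sum_i(f_i-N_i)z_i.$$
In each construction, $z_i=0$ for $i>k$. We put $x=(f_i-N_i)_{i\le k}$, $T=\sum_{i\le k}N_i$ and $c_0=10^{-3}$.

We use the following anti-concentration bound. If the $\varepsilon_i$ are independent signs with $|\mathbb E\varepsilon_i|\le1/2$, then for every fixed vector $w$,
$$\mathbb P\Big(\sum_iw_i(\varepsilon_i-\mathbb E\varepsilon_i)\ge\frac{\|w\|}8\Big)\ge\frac1{48}.\tag{5}$$
Indeed, the sum $X$ has variance $v\ge\frac34\|w\|^2$ and satisfies $\mathbb EX^4\le3v^2$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge\sqrt{v/12}\ge\|w\|/4$. The Paley–Zygmund inequality for $X_+$ then gives (5).

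**Lemma 5.** *Suppose that $m_i\le q$ for $i\le k$. Let $M\ge1/2$ and $\rho=c_0/\sqrt{qM\log(2k)}$. Under a law $\mathbb Q$, draw uniform signs $\varepsilon_1,\dots,\varepsilon_k$, generate the offline data with $z_i=\rho\varepsilon_i$, and give all online rewards mean $1/2$. Suppose that*
$$F=\{T\le M,\ \|x\|_1\le2M,\ \|x\|^2\ge M/16\}$$
*has $\mathbb Q(F)\ge1/4$. Then some $z$ satisfies*
$$\mathbb P_z\Big(R_n^{\rm off}\ge\frac{c_0}{64\sqrt{q\log(2k)}}\Big)\ge\frac1{768}.$$

*Proof.* Let $U_i$ be the sum of the offline rewards of arm $i$, each centered at $1/2$. Under $\mathbb Q$, given the learner's history, the signs are independent with means $\tanh(\rho U_i)$. With probability at least $7/8$,
$$\max_{i\le k}|U_i|\le q\rho+\sqrt{2q\log(16k)}\le4\sqrt{q\log(2k)}.\tag{6}$$

On (6), these means are at most $4c_0/\sqrt M\le1/2$ in absolute value. If $F$ also holds, the conditional mean of $\langle x,\varepsilon\rangle$ is at least $-8c_0\sqrt M$, and $\|x\|/8\ge\sqrt M/32$. By (5), the event
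$$E=F\cap\{\langle x,\varepsilon\rangle\ge\sqrt M/64\}$$
has $\mathbb Q(E)\ge\frac18\cdot\frac1{48}$.

Let $\mathbb Q'$ differ from $\mathbb Q$ by giving their true means to the first $\lfloor M\rfloor$ online plays of arms in $[k]$. Then $\mathrm{KL}(\mathbb Q\|\mathbb Q')\le M\rho^2/2\le c_0^2$. Pinsker's inequality gives $\mathbb Q'(E)\ge1/384-c_0\ge1/768$.

On $\{T\le M\}$, the law $\mathbb Q'$ agrees with the true run under $z=\rho\varepsilon$. Averaging over $\varepsilon$ gives the required instance. ∎

### C.1 Proof of Part 1

Observe that $\|x\|^2\ge T/4$ whenever $f_i\le1/2$ for all $i\le k$.

**Short horizons: $n\le\sqrt d/3$.** Spread the log as evenly as possible. Take $k=d$, $q=\lceil m/d\rceil\le3m/(2d)$ and $M=n$. Then $f_i\le1/2$ and $T=n$, so $F$ always holds. In this range $q^{-1/2}$ is of order $S_{\rm end}$, and Lemma 5 proves the claim.

**Long horizons: $n>\sqrt d/3$.** Take
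$$k=\min\{d-1,\ n^2,\ \lfloor(m/2n)^2\rfloor\},\qquad q=\Big\lfloor\frac m{2n\sqrt k}\Big\rfloor.$$
Both are at least one, and $kq\le m/2$. Give $q$ samples to each of the first $k$ arms, and spread the rest over the other arms. Then $f_i\le1/2$ for $i\le k$, and
$$r:=\sum_{i\le k}f_i\in[\sqrt k/4,\sqrt k/2].$$
Since $\sqrt k\ge\min\{\sqrt d/3,m/(4n)\}$, we have $q^{-1/2}=\Omega(S_{\rm end})$.

Suppose first that one of $\{T<r/2\}$ and $\{T>2r\}$ has $\mathbb P_0$-probability at least $1/4$. Let $\Delta=1/(8\sqrt{kq})$. For all $i\le k$, take $z_i=\Delta$ in the first case and $z_i=-\Delta$ in the second.

Stop the run at the horizon, or when it selects its $(\lfloor2r\rfloor+1)$-th play in $[k]$, before that reward is seen. The stopped run determines both events. It observes at most $kq+2r\le2kq$ rewards from arms in $[k]$, so the divergence between its laws under $\mathbb P_0$ and $\mathbb P_z$ is at most $1/64$. By Pinsker's inequality, the event has $\mathbb P_z$-probability at least $1/8$. On it,
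$$R_n^{\rm off}\ge\frac{r\Delta}2\ge\frac1{64\sqrt q}.$$

Otherwise, $\mathbb P_0(r/2\le T\le2r)\ge1/2$. This event implies $F$ with $M=2r$. For the laws of the learner's history,
$$1+\chi^2(\mathbb Q\|\mathbb P_0)=\cosh(q\rho^2)^k\le\exp(kq^2\rho^4/2)\le\exp(5c_0^4),$$
because $M^2\ge k/4$. Hence $\mathbb Q(F)\ge1/4$, and Lemma 5 applies. ∎

### C.2 Proof of Part 2

Take $k=d-1$ and $q=\lceil m/(4nk)\rceil$. Give $q$ samples to each of the first $k$ arms and the rest to arm $d$. This is possible because $kq\le3m/4$. We have
$$\frac{nkq}m\ge\frac14,\qquad\frac{nq}m\le\frac34,\qquad q^{-1/2}=\Omega(S_{\max}).$$
Draw uniform signs and set $z_i=\rho(3+4\varepsilon_i)$ for $i\le k$, where $\rho=c_0/\sqrt{q\log(2k)}$.

Condition on the history up to the first selection of an arm in $[k]$, before its reward is seen. If there is no such selection, condition on the whole run. The online rewards in this history carry no information about the signs. The signs are therefore conditionally independent, with means $\tanh(4\rho(U_i-3\rho q))$.

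As in (6), with probability at least $7/8$ all these means are at most $16c_0\le1/2$ in absolute value. On this event, each $z_i$ has conditional mean at least $\rho$. There are two cases.

- **No arm in $[k]$ is selected.** By (5), $\sum_i z_i\ge k\rho$ with conditional probability at least $1/48$. Then $R_n^{\rm off}=(nq/m)\sum_i z_i\ge\rho/4$.
- **Arm $j\in[k]$ is the first selected, in round $t$.** With conditional probability at least $\frac14\cdot\frac1{48}$, we have $z_j=-\rho$ and $\sum_{i\ne j}z_i\ge0$. Then $R_t^{\rm off}=(tq/m)\sum_i z_i-z_j\ge\rho(1-tq/m)\ge\rho/4$.

Averaging over the signs gives the required instance. ∎

### C.3 Proof of Part 3

The interval $[n/(2d),n/d]$ has length at least two, so it contains $[j+\frac14,j+\frac34]$ for some integer $j$. Since $n/m\le1/2$, this subinterval contains $nq/m$ for an integer $q\in[m/(2d),m/d]$.

Give $q$ samples to each of the first $k=d-1$ arms and the rest to arm $d$. Then $\sigma\le\sqrt{2d/m}$. Whatever the algorithm does, $|x_i|\ge1/4$ for all $i\le k$.

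Let $J=\lfloor\log(1/\delta)/9\rfloor\in[k]$. Split $[k]$ into $J$ blocks of size at least $k/(2J)$. Run the algorithm under $\mathbb P_0$, and draw independent uniform signs. Applying (5) to each block shows that $\langle x,\varepsilon\rangle\ge\sqrt{kJ}/46$ with probability at least $48^{-J}$. Fix a sign vector for which this event $E$ has $\mathbb P_0(E)\ge48^{-J}$.

Set $z_i=\rho\varepsilon_i$ for $i\le k$, with $\rho=\frac12\sqrt{J/m}$. Each observation multiplies the second moment of the likelihood ratio by at most $e^{\rho^2}$. By Cauchy–Schwarz,
$$\mathbb P_0(E)^2\le\mathbb P_z(E)\,e^{(m+n)\rho^2}\le\mathbb P_z(E)\,e^J.$$
Thus $\mathbb P_z(E)>e^{-9J}\ge\delta$. On $E$, we have $R_n^{\rm off}\ge J\sqrt{k/m}/92$. ∎

## D Proof of Theorem 5

**The algorithm.** Run LinReplay$([m])$. Checkpoint $0$ occurs before the first round, and checkpoint $j\ge1$ occurs after the $j$-th complete cycle. At checkpoint $j$, let $\hat\theta_j$ be the least squares estimate from the log and those $j$ cycles. Its design matrix is $(j+1)V_0$. Define
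$$M_j=(j+1)m,\qquad w(a)=\|a-\bar a\|_{V_0^{-1}}\sqrt{2\log\frac{2|\mathcal A|(n+1)}\delta},$$
$$\gamma_j=\max_{a\in\mathcal A}\Big(\langle\hat\theta_j,a-\bar a\rangle-\frac{w(a)}{\sqrt{j+1}}\Big).$$
At the first checkpoint with $\gamma_j\ge\sqrt{K/M_j}$, play a maximizer $\hat a$ for $M_j$ rounds. Then start the base algorithm. Stop at round $n$.

**The good event.** We may draw all cycle rewards in advance, indexed by cycle and entry, and drive the base algorithm with a separate table of rewards. With probability at least $1-3\delta$, the conclusion of Theorem 1 holds, the base algorithm's guarantee holds, and
$$|\langle\hat\theta_j-\theta_*,a-\bar a\rangle|\le w(a)/\sqrt{j+1}\qquad\text{for all }a\in\mathcal A,\ 0\le j\le n.$$
Let $\Delta=\mu_*-\mu_{\rm off}$ and $w_*=w(a_*)$. On this event, the maximizer at each checkpoint satisfies
$$\Delta-2w_*\sqrt{m/M_j}\le\gamma_j\le\mu_{\hat a}-\mu_{\rm off}\le\Delta.\tag{7}$$

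**Regret relative to $\mu_{\rm off}$.** Until the switch, this regret is at most $\Lambda\sigma$. Playing $\hat a$ lowers it in every round, by at least $M_j\gamma_j\ge K/\gamma_j$ in total. The first $t$ rounds of the base algorithm add at most
$$\sqrt{Kt}-t\Delta\le\sqrt{Kt}-t\gamma_j\le\frac K{4\gamma_j}.$$
So the regret never exceeds $\Lambda\sigma$.

**Regret relative to $\mu_*$.** For $C\ge1$ and $M\ge m$,
$$\frac{\min\{n,CM\}}{\sqrt M}\le\min\Big\{\frac n{\sqrt m},\sqrt{Cn}\Big\}\le\frac{\sqrt{2C}\,n}{\sqrt{m+n}}.\tag{8}$$

Suppose that LinReplay runs for $T>0$ rounds, and let $j$ be the last checkpoint at which the test failed. Then $T\le n$ and $T\le n_0+M_j\le146\ell M_j$. By (7),
$$\Delta\le\frac{\sqrt K+2w_*\sqrt m}{\sqrt{M_j}}.$$
The regret of these rounds is $T\Delta+R_T^{\rm off}$. By (8), it is at most
$$\sqrt{292\ell}\,\big(\sqrt K+2w_*\sqrt m\big)\frac n{\sqrt{m+n}}+\Lambda\sigma.$$

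If the switch occurs at checkpoint $j$, then $\hat a$ has gap at most $2w_*\sqrt{m/M_j}$ by (7). It is played at most $\min\{n,M_j\}$ times, so (8) bounds its regret by $2\sqrt2\,nw_*\sqrt{m/(m+n)}$. The base algorithm adds at most $\sqrt{Kn}$.

Finally, $m\bar a\bar a^\top\preceq V_0$ gives $\|a_*-\bar a\|_{V_0^{-1}}\le\|a_*\|_{V_0^{-1}}+m^{-1/2}$. Summing the three contributions and using $\sigma\le1\le K$ proves the theorem. ∎
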